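\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\hATE}{\widehat{ATE}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Asymptotically exact confidence bands for the average treatment effect with competing risks after matching or high-dimensional balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Confidence bands for the average treatment effect in censored competing risks data usually require consistent estimates of the individual risks or of the treatment and censoring mechanisms. We construct bands that need neither. The hazards are estimated with weights that balance the current risk set, and their product integrals enter the g-formula. Assuming bounded hazards, positivity and conditionally independent censoring, we treat two cases. The first is polynomially adjusted nearest neighbor matching with a fixed effective number of matches, for $d$ covariates with a density bounded above and below and hazards of H\"older smoothness above $d/2$. The second is least squares in an additive hazards model whose light-tailed, well-conditioned design may have dimension proportional to the sample size $n$. In both cases, Gaussian resampling with a corrected covariance yields time-simultaneous bands of width $O_P(n^{-1/2})$ and coverage error $O(n^{-c})$ for some $c>0$. The uncorrected wild bootstrap with normal multipliers is asymptotically never liberal, whereas Efron's bootstrap and resampling of the influence function can fail. The coverage results extend to event-driven studies with staggered entry if the closing date lies on a fine grid and concentrates at a polynomial rate.
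\end{abstract}

\section{Introduction}

The treatment groups of an observational study usually differ in their covariates, and with a time-to-event outcome the same covariates may also govern censoring. The g-formula addresses both problems by predicting the risk of each participant under either treatment and averaging the differences. With competing risks, the result is the average treatment effect (ATE) on the cumulative incidence of the event of interest, viewed as a function of time \citep{ozenne2020}. \citet{ruehl2023} studied three ways of obtaining confidence bands for this function: Efron's bootstrap, resampling of the influence function, and the martingale-based wild bootstrap of \citet{lin1993}. They assumed cause-specific Cox models of fixed dimension. Their discussion asks about misspecification and about other hazard models, among them Aalen's, and it points to evidence that the wild bootstrap is the more dependable method, for instance in event-driven trials \citep{ruehl2023b}.

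The theory available for censored data lets the estimated nuisance functions converge. This is true of general wild bootstrap results \citep{dietrich2023}, of doubly robust and balancing estimators built on machine learning \citep{westling2021,ying2023,pham2023}, and of debiased penalized regression \citep{hou2023,schemet2026}. Two common forms of adjustment do not behave in this way. One is matching with a fixed number of neighbors. The other is regression on a number of covariates comparable to the sample size. In both, the individual predictions stay noisy however large the study is.

For uncensored outcomes, each has a theory of its own. For matching, see \citet{abadie2006,abadie2008,abadie2012}, \citet{otsu2017} and the polynomial version of \citet{holzmann2024}; for regression, see \citet{cattaneo2018} and \citet{elkaroui2018}. These works use that the estimator is linear in the outcomes, with weights determined by the design. Censoring destroys this structure. Matches drop out and have to be replaced, the design matrix changes at every event, and the estimated risks are products of many random factors. Neighbor methods for censored data go back to \citet{beran1981}, \citet{malani1995} and \citet{hsu2006}, but we know of no distribution theory for the ATE curve under covariate-dependent censoring in either of the two regimes.

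This paper provides one theory for both. We estimate the hazards by weights that balance the current risk set and take product integrals, as \citet{aalen2001} did for additive models of fixed dimension. The results are as follows.
\begin{itemize}
\item As long as bounded balancing weights exist, the mean squared error has a bound that does not involve the number of covariates, and exact balance makes the estimator and a covariance estimator unbiased. Here treatment and censoring may be dependent across subjects (Theorem~\ref{thm:finite} and Lemma~\ref{lem:cov}).
\item For independent subjects, the estimator has a Gaussian approximation, and resampling with this covariance gives asymptotically exact bands of width $O_P(n^{-1/2})$ (Theorems~\ref{thm:gauss} and~\ref{thm:band}). This holds for matching if the hazards have smoothness above $d/2$ in $d$ continuous covariates, and for additive hazards with a light-tailed, well-conditioned design of dimension proportional to $n$. The precise assumptions are (M) and (L) below. No sparsity, no smoothness in time and no model for treatment or censoring is required.
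\item Under the same assumptions the three standard resampling methods come apart. The wild bootstrap keeps its level, while the other two can fail. The positive results carry over to event-driven studies with a concentrated closing date (Theorem~\ref{thm:event}).
\end{itemize}
The main difficulty is that the quadratic variation of the estimator is a function of the inconsistent individual fits. We show that it concentrates nevertheless, by coupling the sample with a tilted copy that differs in only $O(\sqrt n)$ subjects.

Section~\ref{sec:setting} describes the model and the weights. Section~\ref{sec:asymptotics} derives the martingale representation and the Gaussian approximation, and Section~\ref{sec:resampling} treats resampling. Section~\ref{sec:discussion} discusses the limits of the results. The longer proofs are in the appendix.

\section{Setting and Notation}\label{sec:setting}

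Subject $i\in\{1,\dots,n\}$ has a covariate vector $Z_i$, a treatment $A_i\in\{0,1\}$, an event time $T_i$ with cause $D_i\in\{1,\dots,K\}$, and a censoring time $C_i$. On $[0,\tau]$ we observe $N_{ki}(t)=\ind\{T_i\le t\wedge C_i,\,D_i=k\}$ and $Y_i(t)=\ind\{T_i\wedge C_i\ge t\}$. We often write $\nu$ for the pair $(k,i)$. The following is assumed throughout.
\begin{itemize}
\item[(A)] The $Z_i$ are i.i.d. There is a filtration $(\F_t)$ such that all $(A_i,Z_i)$ are $\F_0$-measurable, the $Y_i$ are predictable, and $N_{ki}$ has intensity $\mu_{ki}(t)=Y_i(t)\lambda_k(t\mid A_i,Z_i)$. The hazards $\lambda_k$ are bounded, and no two counting processes jump together.
\end{itemize}
Then $M_\nu=N_\nu-\int\mu_\nu\,dt$ is a martingale. We speak of \emph{random censoring} if the subjects are i.i.d.\ and $C_i$ is independent of $(T_i,D_i)$ given $(A_i,Z_i)$. In that case, $\F_t$ is generated by all $(A_i,Z_i,C_i)$ and the counting processes up to $t$.

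Let $S(t\mid a,z)$ and $F_1(t\mid a,z)$ be the survival function and the cumulative incidence of cause 1 determined by the hazards. The parameter of interest is
\[
ATE(t)=\E\,\theta_i(t),\qquad \theta_i(t)=F_1(t\mid 1,Z_i)-F_1(t\mid 0,Z_i).
\]
It has its causal meaning under the usual conditions of consistency, exchangeability and positivity.

The distribution of the data may depend on $n$, but $K$, $\tau$, the bound on the hazards and a constant $c_0\in(0,1)$ used in the assumptions do not. The letters $c$ and $C$ denote positive constants, free of $n$, whose values may change. We write $\|\cdot\|$ for the Euclidean and the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $|X|_q=(\E\|X\|^q)^{1/q}$. The notation $X\prec a_n$, or $X=O_\prec(a_n)$, means that $|X|_q=O(n^\varepsilon a_n)$ for all $q$ and all $\varepsilon>0$, uniformly in any free indices and time arguments. Such bounds can be multiplied, integrated over time, and maximized over polynomially many indices. An event has \emph{overwhelming probability} if its complement has probability $O(n^{-q})$ for every $q$.

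\medskip\noindent\textbf{The estimator.} The g-formula needs predictions for $2n$ \emph{profiles} $j=(a,l)$, each consisting of a treatment $a$ and the covariates $Z_l$. A \emph{configuration} consists of all $(A_i,Z_i)$ and a risk set $R\subset\{1,\dots,n\}$. A \emph{weighting rule} assigns to a configuration a $2n\times n$ matrix $L=(\ell_{ji})$ whose columns vanish outside $R$. Let $L(t)$ belong to $R=\{i:Y_i(t)=1\}$, and put
\begin{gather*}
\hat\Lambda_{kj}(t)=\sum_i\int_0^t\ell_{ji}\,dN_{ki},\qquad
d\hat S_j=-\hat S_j(t-)\sum_kd\hat\Lambda_{kj},\qquad
d\hat F_j=\hat S_j(t-)\,d\hat\Lambda_{1j},\\
\hat\theta_l=\hat F_{(1,l)}-\hat F_{(0,l)},\qquad \hATE(t)=\frac1n\sum_l\hat\theta_l(t),
\end{gather*}
with $\hat S_j(0)=1$ and $\hat F_j(0)=0$. Thus $\hat S_j$ is a product integral and not an exponential. The distinction matters here, because $\sum_i\ell_{ji}^2$ need not be small.

\medskip\noindent\textbf{Matching.} Fix integers $m\ge1$ and $r\ge0$. For $j=(a,l)$, consider weights supported on the subjects $i\in R$ with $A_i=a$ and $\|Z_i-Z_l\|\le\varrho$ such that
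\[
\sum_i\ell_{ji}^2\le1/m,\qquad \sum_i\ell_{ji}f(Z_i)=f(Z_l)\quad\text{for all polynomials $f$ of degree at most $r$}.
\]
Take the smallest radius $\varrho$ for which such weights exist, and among them the vector of minimal norm. For $r=0$, this is ordinary matching to the $m$ nearest neighbors, where a match who leaves the risk set is replaced by the next one. We use this rule under the following assumption.
\begin{itemize}
\item[(M)] Censoring is random. For fixed $d$, the vector $Z$ has a density on $[0,1]^d$ with values in $[c_0,1/c_0]$, and $P(A=a,Y(\tau)=1\mid Z)\ge c_0$ for $a=0,1$. All functions $\lambda_k(t\mid a,\cdot)$ lie in a fixed H\"older ball of order $\gamma$, where $d/2<\gamma\le r+1$.
\end{itemize}
Without restrictions on the propensity score, $\gamma<d/2$ rules out the rate $n^{-1/2}$ even for a binary outcome \citep{robins2009}.

\medskip\noindent\textbf{Least squares.} Let $x(a,z)\in\mathbb R^p$ be a feature vector and $x_i=x(A_i,Z_i)$. Let $X$ have rows $\ind\{i\in R\}x_i^T$, and let $\tilde X$ have rows $x(a,Z_l)^T$. The weights of minimal norm that balance the features exactly are
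\[
L=\tilde X(X^TX)^{-1}X^T .
\]
They give the estimator of \citet{aalen1989}. The corresponding assumption is as follows.
\begin{itemize}
\item[(L)] Censoring is random, $\lambda_k(t\mid a,z)=x(a,z)^T\beta_k(t)$, and $2a-1$ is a linear function of $x(a,z)$. For each $q$, the moments $|v^Tx(a,Z)|_q$ are bounded uniformly in $n$ and in unit vectors $v$. With overwhelming probability,
\[
\sum_{i=1}^{n-1}Y_i(\tau)x_ix_i^T\succeq c_0nI,\qquad \tilde X^T\tilde X\preceq c_0^{-1}nI .
\]
\end{itemize}
For uniformly sub-Gaussian features with $\E\{Y_i(\tau)x_ix_i^T\}\succeq cI$, the last condition holds whenever $p/n$ stays below a positive constant \citep[Theorem~5.39 and Remark~5.40]{vershynin2012}. Proposition~\ref{prop:efron} gives an example in which $p$ may be any fraction below one of the number at risk at $\tau$. To exclude a degenerate limit, both (M) and (L) are understood to include that $\lambda_1\ge c_0$ on a time interval of length $c_0$.

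\medskip\noindent\textbf{Admissible configurations.} Balancing becomes impossible when the risk set is too small. Each rule therefore comes with a class of \emph{admissible} configurations, closed under enlarging $R$, on which the following hold for some $\kappa_n\ge1$ and bounded $\delta_n\ge0$:
\begin{itemize}
\item[(W1)] $\max_j\sum_i\ell_{ji}^2\le C$ and $\|L\|\le\kappa_n$;
\item[(W2)] $|\sum_i\ell_{ji}\lambda_k(t\mid A_i,Z_i)-\lambda_k(t\mid a,Z_l)|\le\delta_n$ for all $k$, $t$ and $j=(a,l)$.
\end{itemize}
Once the configuration is inadmissible, we set $L=0$ and let $\hat\Lambda_{kj}$ grow at the true rate. This convention plays the same role as the usual treatment of an empty risk set for the Nelson--Aalen estimator. It changes nothing on the event $\Omega_n$ that the configuration at $\tau$ is admissible. Statements about expectations refer to the continued estimator. Statements about probabilities also hold for the computed one, up to $P(\Omega_n^c)$.

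\section{Asymptotic distribution of the estimated average treatment effect}\label{sec:asymptotics}

We study $U_n=\sqrt n\,(\hATE-ATE)$. Stack the vectors $(\hat S_j,\hat F_j)^T$ into $\hat\pi\in\mathbb R^{4n}$ and define
\[
E_k=\begin{pmatrix}-1&0\\ \ind\{k=1\}&0\end{pmatrix},\qquad
\hat B=\diag_j\Big(\sum_k\hat\Lambda_{kj}E_k\Big),\qquad H_{ki}=\diag_j(\ell_{ji}E_k).
\]
Then $d\hat\pi=d\hat B\,\hat\pi_-$, where the subscript denotes the left limit. Let $\hat\Phi(t,s)$ be the solution operator of this equation over $(s,t]$. The symbols $\pi$, $B$, $\Phi$, $S_j$ and $F_j$ denote the true counterparts, and $\dot B$ is the time derivative of $B$. By (W2),
\begin{equation}\label{eq:dB}
d\hat B-dB=\sum_\nu H_\nu\,dM_\nu+b\,dt,\qquad \|b\|\le C\delta_n,
\end{equation}
with $b$ block diagonal. Let $H[y]$ be the matrix with columns $H_\nu y$. Block $j$ of $\sum_{k,i}w_{ki}H_{ki}y$ equals $\sum_k(Lw_k)_jE_ky_j$, so (W1) gives
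\begin{equation}\label{eq:H}
\|H[y]\|_F\le C\|y\|,\qquad \|H[y]\|\le C\kappa_n\|y\|_\infty .
\end{equation}
The same bounds hold if each $H_\nu$ is transposed. They will be combined with a moment inequality that is free of the dimension.

\begin{lemma}\label{lem:moment}
Let $M_\nu$ be compensated counting processes with intensities $\mu_\nu$ and no common jumps. Let $y$ be a bounded process in a Euclidean space with $dy=f_0\,dt+\sum_\nu f_\nu\,dM_\nu$, where the integrands are predictable and
\[
\|f_0\|+\max_\nu\|f_\nu\|+\Big(\sum_\nu\|f_\nu\|^2\mu_\nu\Big)^{1/2}\le C\|y_-\|+\rho .
\]
Then for $q\ge2$, with a constant that does not depend on the dimension,
\[
\E\sup_{t\le\tau}\|y(t)\|^q\le C\Big(\E\|y(0)\|^q+\int_0^\tau\E\rho(s)^q\,ds\Big).
\]
\end{lemma}
\begin{proof}
The Burkholder--Rosenthal inequality in Hilbert space \citep{marinelli2014} states that
\begin{equation}\label{eq:BR}
\E\sup_{u\le t}\Big\|\sum_\nu\int_0^uf_\nu\,dM_\nu\Big\|^q
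\le C\,\E\Big(\int_0^t\sum_\nu\|f_\nu\|^2\mu_\nu\,ds\Big)^{q/2}+C\,\E\int_0^t\sum_\nu\|f_\nu\|^q\mu_\nu\,ds,
\end{equation}
where $C$ depends only on $q$. Both terms, and the $q$th moment of the drift, are at most $C\int_0^t\E(\|y\|^q+\rho^q)\,ds$. Gronwall's inequality completes the proof.
\end{proof}

Applied to a single block of $\hat\pi$, the lemma gives
\begin{equation}\label{eq:pi}
\big|\sup_t\|\hat\pi_j(t)\|\big|_q\le C\quad\text{for each $q$, and hence}\quad\sup_t\|\hat\pi(t)\|_\infty\prec1 .
\end{equation}
Next let $g$ and $y$ be predictable with $\|g\|_\infty\le C$. Then $\sum_\nu(g^TH_\nu y)^2\le C\kappa_n^2\|y\|^2$ by \eqref{eq:H}, and $|g^Tby|\le C\sqrt n\,\delta_n\|y\|$. Therefore
\begin{equation}\label{eq:int}
\Big|\sup_t\Big|\int_0^tg^T(d\hat B-dB)\,y\Big|\Big|_q\le C(\kappa_n+\sqrt n\,\delta_n)\sup_s|y(s)|_q .
\end{equation}

Let $e\in\mathbb R^{4n}$ have the block $(0,2a-1)^T$ at $j=(a,l)$, so that $\hATE=e^T\hat\pi/n$. For $s\le t$, put $Q_j(s,t)=\{F_j(t)-F_j(s)\}/S_j(s)$. This function takes values in $[0,1]$ and is Lipschitz in $t$. The vector $g_t(s)=\Phi(t,s)^Te$ has blocks $(2a-1)(Q_j(s,t),1)^T$. Define
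\[
W_\nu(s,t)=\ind\{s\le t\}\,g_t(s)^TH_\nu(s)\hat\pi(s-).
\]
More explicitly, for $s\le t$,
\begin{equation}\label{eq:W}
(W_{ki}(s,t))_{i\le n}=L(s)^Th_k,\qquad h_{kj}=(2a-1)\hat S_j(s-)\big(\ind\{k=1\}-Q_j(s,t)\big).
\end{equation}

\begin{lemma}\label{lem:rep}
Assume (W1) and (W2). With $U_n^0(t)=n^{-1/2}\sum_i\{\theta_i(t)-ATE(t)\}$,
\begin{equation}\label{eq:rep}
U_n(t)=U_n^0(t)+\frac1{\sqrt n}\sum_\nu\int_0^\tau W_\nu(s,t)\,dM_\nu(s)+\frac1{\sqrt n}\int_0^tg_t^Tb\,\hat\pi\,ds .
\end{equation}
Moreover, if $\sigma\le\tau$ is a stopping time, $y_0$ is bounded and $\F_\sigma$-measurable, and $\tilde e$ is $\F_0$-measurable with $\|\tilde e\|_\infty\le C$, then
\begin{equation}\label{eq:max}
\Big|\sup_{\sigma\le t\le\tau}\big|\tilde e^T\{\hat\Phi(t,\sigma)-\Phi(t,\sigma)\}y_0\big|\Big|_q\le C(\kappa_n+\sqrt n\,\delta_n)\,|y_0|_q .
\end{equation}
\end{lemma}
\begin{proof}
Let $y(t)=\hat\Phi(t,\sigma)y_0$ and $z(t)=y(t)-\Phi(t,\sigma)y_0$. Differentiating $\Phi(t,s)y(s)$ in $s$ gives Duhamel's equation \citep[Section~II.6]{andersen1993},
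\[
z(t)=\int_\sigma^t\Phi(t,s)\,(d\hat B-dB)(s)\,y(s-).
\]
With $\sigma=0$ and $y_0=\pi(0)$, multiplication by $e^T$ proves \eqref{eq:rep}. We also have
\begin{equation}\label{eq:semi}
\tilde e^Tz(t)=\int_\sigma^t\tilde e^T(d\hat B-dB)\,y_-+\int_\sigma^t\tilde e^T\dot B(s)z(s)\,ds .
\end{equation}
Lemma~\ref{lem:moment}, started at $\sigma$, bounds the $q$th moments of $y$ by those of $y_0$. The first term in \eqref{eq:semi} is thus covered by \eqref{eq:int}. For fixed $s$, so is the integrand of the second, by Duhamel's equation with $g=\Phi(s,\cdot)^T\dot B(s)^T\tilde e$.
\end{proof}

The representation in \citet{ruehl2023} treats the covariates as fixed and has no counterpart of $U_n^0$. For the population effect this term is in general of order one and has to be kept.

\begin{theorem}\label{thm:finite}
Under (A), (W1) and (W2), the continued estimator satisfies, for every $n$,
\[
\E\sup_{t\le\tau}\big\{\hATE(t)-ATE(t)\big\}^2\le C\big(\kappa_n^2/n+\delta_n^2\big).
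\]
If $\delta_n=0$, then $\E\,\hATE(t)=ATE(t)$ for all $t$.
\end{theorem}
\begin{proof}
Apply \eqref{eq:max} with $\sigma=0$, $\tilde e=e$ and $\|\pi(0)\|=\sqrt{2n}$. The process $U_n^0$ is the time integral of a normalized sum of bounded, centered i.i.d.\ variables, so $\E\sup|U_n^0|^2\le C$. Unbiasedness follows from \eqref{eq:rep}.
\end{proof}

For a distributional result, we need to control
\[
V(s;t_1,t_2)=\frac1n\sum_\nu W_\nu(s,t_1)W_\nu(s,t_2)\mu_\nu(s).
\]
Let $\G_n$ be a continuous centered Gaussian process with covariance function
\[
\xi_n(t_1,t_2)=\Cov\{\theta_1(t_1),\theta_1(t_2)\}+\int_0^\tau\E V(s;t_1,t_2)\,ds .
\]
Two further conditions say that a few subjects cannot change the weights much and that no subject dominates.
\begin{itemize}
\item[(W3)] Let $L$ and $L'$ belong to admissible configurations that differ in the treatment, covariates or at-risk status of $J$ subjects. Then $\|L-L'\|_F\le\kappa_n\sqrt J$. If the entries of $h$, $h'$, $L^Th$ and $L'^Th'$ lie in $[-1,1]$, then also
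\[
\|L^Th-L'^Th'\|^2\le\kappa_n\sqrt n\,\big(\|h-h'\|+\sqrt J\big).
\]
\item[(W4)] $W_\nu(s,t)\prec1$.
\end{itemize}
Under random censoring, we call a rule \emph{regular} if (W1)--(W4) hold with $\kappa_n\prec1$ and $\delta_n=O(n^{-1/2-c})$, if $\Omega_n$ has overwhelming probability, and if $\xi_n(\tau,\tau)\ge c$ for large $n$.

The next three lemmas are proved in the appendix. The first compares two samples on one filtered probability space, with the second sample marked by primes and both sets of treatments and covariates known at time 0. Let $N_\nu$ have intensity $\mu_\nu$, and let $N'_\nu$ have intensity $\mu'_\nu+\eta_\nu$, where $\mu'_{ki}=Y_i'\lambda_k(\cdot\mid A_i',Z_i')$ and $|\eta_\nu|\le C$. The only simultaneous jumps allowed are those of $N_\nu$ and $N'_\nu$ for the same $\nu$. Write $\varsigma(s)$ for the total intensity of jumps that occur in just one sample. Let $J(s)$ be the number of subjects in which the configurations at $s$ differ, with $J(s)=n$ if either is inadmissible, and put $\omega=1+J+\varsigma+\|\eta\|^2$.

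\begin{lemma}\label{lem:stab}
Assume (W1)--(W3) with $\kappa_n\prec1$ and $\delta_n=O(n^{-1/2})$, and let $\sup_t\|\hat\pi'(t)\|_\infty\prec1$. For all $q\ge2$ and $\varepsilon>0$,
\begin{equation}\label{eq:stab1}
\E\sup_t\|\hat\pi(t)-\hat\pi'(t)\|^q\le Cn^\varepsilon\int_0^\tau\E\,\omega(s)^{q/2}\,ds .
\end{equation}
If (W4) holds in both samples, then there is $\Theta=\Theta(s,t_1,t_2)\prec1$ with
\begin{equation}\label{eq:stab2}
\frac{\|W(s,t_1)-W'(s,t_1)\|}{\sqrt n}+|V-V'|(s;t_1,t_2)\le\Theta\Big\{\frac{\|\hat\pi(s-)-\hat\pi'(s-)\|^2+J(s)}n\Big\}^{1/4}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:conc}
For a regular rule, $\E\sup_{t_1,t_2}|V(s;t_1,t_2)-\E V(s;t_1,t_2)|\le Cn^{-1/40}$ for all $s\le\tau$.
\end{lemma}

\begin{lemma}\label{lem:rules}
Matching is regular under (M). Least squares is regular under (L), with $\kappa_n\le C$, $\delta_n=0$ and $\|L\|_F^2\le Cp$. In both cases,
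\begin{equation}\label{eq:L2}
\E\|L(s)^Th\|^2\le Cn\qquad\text{for every random $h$ with }|h_j|\le|\hat S_j(s-)|\text{ for all }j.
\end{equation}
\end{lemma}

Fix $\vartheta\in(0,1/2)$, and let $\mathcal T_n$ consist of the right endpoints of $\lceil n^\vartheta\rceil$ equal subintervals of $[0,\tau]$.

\begin{theorem}\label{thm:gauss}
For a regular rule under random censoring, there is $c>0$ such that
\[
\sup_x\Big|P\Big(\sup_{t\le\tau}|U_n(t)|\le x\Big)-P\Big(\sup_{t\le\tau}|\G_n(t)|\le x\Big)\Big|=O(n^{-c}).
\]
Either supremum over $t$ may be restricted to $\mathcal T_n$. For matching under (M) and least squares under (L), moreover, $\E\sup_t|\G_n(t)|\le C$.
\end{theorem}
\begin{proof}
\emph{Discretization.} By \eqref{eq:semi} and \eqref{eq:max}, $U_n(t)$ is the sum of the martingale $n^{-1/2}\sum_\nu\int_0^tW_\nu(s,s)\,dM_\nu(s)$ and the time integral of a process that is $\prec1$. By \eqref{eq:BR} and (W4), the oscillation of the martingale over a grid interval $I$ has $q$th moment at most $Cn^\varepsilon(|I|^{q/2}+|I|n^{1-q/2})$. The largest oscillation of $U_n$ over a grid interval is therefore $\prec n^{-\vartheta/2}$.

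Since $\theta_1$ and $Q_j(s,\cdot)$ are Lipschitz, \eqref{eq:W} gives
\[
\E\{\G_n(t_1)-\G_n(t_2)\}^2\le C|t_1-t_2|\Big(1+\sup_{s,h}n^{-1}\E\|L(s)^Th\|^2\Big),
\]
with $h$ as in \eqref{eq:L2}. The supremum is at most $C\kappa_n^2$, so Gaussian chaining yields the same oscillation bound for $\G_n$. Under (M) or (L) the supremum is bounded, which proves the last assertion.

\emph{Anti-concentration.} Let $\bar G=\max_{\mathcal T_n}|\G_n|$ and $0<w<1$. Nazarov's inequality states that the maximum of $N$ centered, jointly Gaussian variables with standard deviations at least $\sigma$ falls into an interval of length $w$ with probability at most $w(\sqrt{2\log N}+2)/\sigma$ \citep{cck2017}. For $x>0$, the coordinates with standard deviation below $x/(2\sqrt{\log n})$ all stay below $x$ in absolute value, except with probability $2/n$. Hence $P(x<\bar G\le x+w)\le Cw\log n/x+2/n$. The same probability is at most $C(x+w)$, because $\xi_n(\tau,\tau)\ge c$. Together,
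\begin{equation}\label{eq:anti}
\sup_xP(x<\bar G\le x+w)\le C\sqrt{w\log n}+2/n .
\end{equation}

\emph{Comparison on the grid.} The smooth maximum of \citet{cck2013} provides a function $\varphi$ on $\mathbb R^{\mathcal T_n}$ with
\[
\ind\{\|z\|_\infty\le x\}\le\varphi(z)\le\ind\{\|z\|_\infty\le x+w\},
\]
whose absolute second and third partial derivatives sum to at most $C(\log n/w)^2$ and $C(\log n/w)^3$. Regard $U_n^0$, $W_\nu(s,\cdot)$ and $V(s;\cdot,\cdot)$ as vectors and matrices on the grid. Put
\[
\mathcal X(s)=U_n^0+n^{-1/2}\sum_\nu\int_0^sW_\nu\,dM_\nu,
\]
and let $\varphi_s$ be the convolution of $\varphi$ with $\mathcal N(0,\int_s^\tau\E V)$. It\^o's formula for $\varphi_s(\mathcal X(s))$ and a Taylor expansion of the jumps give
\[
|\E\varphi(\mathcal X(\tau))-\E\varphi_0(U_n^0)|
\le C\Big(\frac{\log n}w\Big)^3\int_0^\tau\Big\{\E\|V-\E V\|_\infty+n^{-3/2}\sum_\nu\E\|W_\nu\|_\infty^3\Big\}ds .
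\]
By Lemma~\ref{lem:conc} and (W4), the integral is $O(n^{-1/40})$. Replacing the bounded summands of $U_n^0$ one at a time by Gaussian vectors with the same covariance changes $\E\varphi_0(U_n^0)$ by at most $C(\log n/w)^3n^{-1/2}$ and leads to $\E\varphi(\G_n)$. The last term in \eqref{eq:rep} is $\prec\sqrt n\,\delta_n=O(n^{-c})$. Now take for $w$ a sufficiently small negative power of $n$, and use \eqref{eq:anti} to absorb the smoothing, the bias and the discretization.
\end{proof}

\section{Resampling-based approximations}\label{sec:resampling}

The covariance $\xi_n$ involves the individual risks through $\theta_i$ and $Q_j$, and their estimates do not converge. We examine what this means for each of the three resampling methods. Let
\[
\hat W_\nu(s,t)=\ind\{s\le t\}\,e^T\hat\Phi(t,s)H_\nu(s)\hat\pi(s-)
\]
be the plug-in version of $W_\nu$. All multipliers $G_i$, $G_i'$ below are independent standard normal variables, independent of the data.

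\subsection{Efron's bootstrap}

For matching with a fixed number of neighbors, the nonparametric bootstrap is known to be inconsistent even without censoring \citep{abadie2008}. For least squares it suffers from the loss of distinct observations, as \citet{elkaroui2018} showed for linear regression. An elementary version of their observation applies here.

\begin{proposition}\label{prop:efron}
Let the hazards be positive constants and let there be no censoring. Let $A$ be a fair coin independent of $Z\sim\mathcal N(0,I_{p-2})$, and take $x(a,z)=(a,1-a,z^T)^T$. If $p/\{nP(T\ge\tau)\}$ has a limit below one, then (L) holds. If this limit exceeds $1-\exp(-1)$, then with probability tending to one, $X^TX$ is singular in the bootstrap sample throughout an interval of fixed length ending at $\tau$.
\end{proposition}
\begin{proof}
Condition on the treatments and event times, and let $X$ contain the $n_\tau$ subjects $i<n$ at risk at $\tau$. After projecting out its first two columns, the rest is a standard Gaussian $(n_\tau-2)\times(p-2)$ matrix. For any $\varepsilon>0$, its singular values lie within $\sqrt p+\varepsilon\sqrt n$ of $\sqrt{n_\tau}$ with overwhelming probability \citep[Corollary~5.35]{vershynin2012}. Split $v=(v_A,v_Z)$ accordingly. Then $\|Xv\|\ge c\sqrt n\|v_Z\|$ and $\|Xv\|\ge c\sqrt n\|v_A\|-C\sqrt n\|v_Z\|$, which gives the lower bound in (L). The same corollary gives the upper bound. Finally, the number of distinct subjects at risk at $t$ in a bootstrap sample is $\{1-\exp(-1)\}nP(T\ge t)+o_P(n)$, which is below $p$ for $t$ close to $\tau$.
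\end{proof}

\subsection{Influence function}

This method multiplies each estimated influence value by $G_i$. With the residuals $d\hat M_{ki}=dN_{ki}-Y_i\,d\hat\Lambda_{k,(A_i,i)}$, it uses the process
\[
\frac1{\sqrt n}\sum_iG_i\Big\{\hat\theta_i(t)-\hATE(t)+\sum_k\int_0^t\hat W_{ki}(s,t)\,d\hat M_{ki}(s)\Big\}.
\]
The residuals are too small when a subject has substantial weight in its own fit. In the following extreme case, the method reduces to the familiar error of ignoring that matches are reused.

\begin{proposition}\label{prop:if}
Assume (M) with $d=1$, $r=0$ and $m=1$, no censoring, and hazards that do not depend on $(a,z)$. At any $t$ with $F=F_1(t)\in(0,1)$ fixed, the resulting nominal $95\%$ interval has limiting coverage at most $0.84$.
\end{proposition}
\begin{proof}
A subject at risk is its own nearest neighbor, so $\hat M_{ki}=0$. Also $\hat\theta_i(t)=\pm\{N_{1i}(t)-N_{1i'}(t)\}$, where $i'$ is the initial match in the other arm. Let $u_i$ be the number of profiles initially matched to $i$. Then $\sum_iu_i=2n$, and $\max_iu_i\prec1$ by the proof of Lemma~\ref{lem:rules}. Given $\F_0$, each $\hat\theta_i^2$ thus depends on $O_\prec(1)$ others, and the resampling variance tends to $2F(1-F)$. On the other hand,
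\[
U_n(t)=n^{-1/2}\sum_i(2A_i-1)u_i\{N_{1i}(t)-F\}.
\]
Given $\F_0$, this satisfies Lindeberg's condition and has variance $F(1-F)n^{-1}\sum_iu_i^2\ge4F(1-F)$. The limiting coverage is at most $P(|G_1|\le1.96/\sqrt2)<0.84$.
\end{proof}

\subsection{Wild bootstrap}

The wild bootstrap uses the observed jumps in place of residuals. With a second sum that imitates $U_n^0$, it is
\[
\hat U_n(t)=\frac1{\sqrt n}\sum_{k,i}G_i\int_0^t\hat W_{ki}(s,t)\,dN_{ki}(s)+\frac1{\sqrt n}\sum_iG_i'\big\{\hat\theta_i(t)-\hATE(t)\big\}.
\]
Denote its conditional covariance by $\hat\xi^{W\!B}$. We will see that the noise in the individual fits inflates this covariance, much as the jackknife overestimates a variance \citep{efron1981}.

The inflation can be removed. Let $\Xi(0)$ be the $4n\times4n$ matrix whose entry for the pair $(\hat S_{(a,l)},\hat S_{(a',l')})$ is $\ind\{l=l'\}$ and whose other entries are zero. Solve
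\begin{equation}\label{eq:Xi}
d\Xi=d\hat B\,\Xi_-+\Xi_-\,d\hat B^T+\Delta\hat\pi\,\Delta\hat\pi^T,
\end{equation}
where $\Delta$ denotes a jump. On $\Omega_n$ this is a recursion with one step per event. For $t_1\le t_2$, define the symmetric function
\[
\hat\xi(t_1,t_2)=\frac1{n-1}\Big\{e^T\hat\Phi(t_2,t_1)\,\Xi(t_1)\,e-n\,\hATE(t_1)\hATE(t_2)\Big\}.
\]
Adding the term $\Delta\hat B\,\Xi_-\Delta\hat B^T$ to \eqref{eq:Xi} would give $n\hat\xi^{W\!B}/(n-1)$ instead. Equation \eqref{eq:Xi} has the form of the variance equation of \citet{ryalen2018}, who treat a fixed number of consistently estimated hazards. In that situation the extra term is negligible, but here it is not.

Restrict $\hat\xi$ to $\mathcal T_n$ and set its negative eigenvalues to zero. Let $\hat q$ be the $(1-\alpha)$-quantile of the largest absolute coordinate of a centered Gaussian vector with this covariance. Let $\hat q^{W\!B}$ be the conditional $(1-\alpha)$-quantile of $\max_{\mathcal T_n}|\hat U_n|$.

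\begin{theorem}\label{thm:band}
Fix $\alpha\in(0,1)$ and consider a regular rule under random censoring, such as matching under (M) or least squares under (L). There is $c>0$ with the following properties.
\begin{itemize}
\item[(i)] The corrected band is asymptotically exact:
\[
P\Big(|\hATE(t)-ATE(t)|\le\hat q/\sqrt n\ \text{ for all }t\le\tau\Big)=1-\alpha+O(n^{-c}).
\]
For the two rules named, $\hat q=O_P(1)$.
\item[(ii)] With $\hat q^{W\!B}$ in place of $\hat q$, the coverage is at least $1-\alpha-O(n^{-c})$.
\item[(iii)] If in addition $\|L\|_F^2=O(n^{1-c_0})$ on admissible configurations, the coverage in (ii) is $1-\alpha+O(n^{-c})$. This applies under (L) if $p\le n^{1-c_0}$.
\end{itemize}
\end{theorem}

The proof compares both covariance estimators with the unobservable, positive semidefinite function
\[
\tilde\xi(t_1,t_2)=\frac1n\sum_i\{\theta_i(t_1)-\bar\theta(t_1)\}\{\theta_i(t_2)-\bar\theta(t_2)\}+\frac1n\sum_\nu\int_0^\tau W_\nu(s,t_1)W_\nu(s,t_2)\,dN_\nu(s),
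\]
where $\bar\theta=n^{-1}\sum_i\theta_i$. The next lemma, proved in the appendix, does not need independent subjects.

\begin{lemma}\label{lem:cov}
Assume (A), (W1) and (W2).
\begin{itemize}
\item[(a)] If $\delta_n=0$, then $\E\hat\xi(t_1,t_2)=\Cov\{U_n(t_1),U_n(t_2)\}$ for every $n\ge2$.
\item[(b)] If $\kappa_n\prec1$ and $\delta_n=O(n^{-1/2})$, there is a random positive semidefinite function $\mathcal E$ with
\[
\hat\xi=\tilde\xi+O_\prec(n^{-1/2}),\qquad \hat\xi^{W\!B}=\tilde\xi+\mathcal E+O_\prec(n^{-1/2}).
\]
\item[(c)] If moreover $\|L\|_F^2=O(n^{1-c_0})$ on admissible configurations, then $\E\sup_t\mathcal E(t,t)=O(n^{-c})$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:band}]
By (W4) and Lemma~\ref{lem:moment},
\begin{equation}\label{eq:tildexi}
\tilde\xi(t_1,t_2)=\Cov\{\theta_1(t_1),\theta_1(t_2)\}+\int_0^\tau V(s;t_1,t_2)\,ds+O_\prec(n^{-1/2}).
\end{equation}
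Lemma~\ref{lem:conc} therefore gives $\E\|\tilde\xi-\xi_n\|_\infty=O(n^{-c})$ on the grid. As $\tilde\xi$ is positive semidefinite, Lemma~\ref{lem:cov}(b) shows that the negative eigenvalues of $\hat\xi$ are $\prec n^{\vartheta-1/2}$. Outside an event of probability $O(n^{-c})$, the matrix used for $\hat q$ thus differs entrywise from $\xi_n$ by $O(n^{-c})$, and $\hat\xi^{W\!B}$ differs by as little from $\xi_n+\mathcal E$.

For centered Gaussian vectors with covariances $\Sigma$ and $\Sigma'$, Gaussian interpolation bounds the difference of the expectations of $\varphi$ by $C(\log n/w)^2\|\Sigma-\Sigma'\|_\infty$. By \eqref{eq:anti}, the distribution function that defines $\hat q$ is then uniformly within $O(n^{-c})$ of that of $\bar G$. Hence $\hat q$ lies between two deterministic quantiles of $\bar G$ with levels $1-\alpha\pm O(n^{-c})$, and Theorem~\ref{thm:gauss} proves (i).

By the inequality of \citet{anderson1955}, adding an independent vector to a centered Gaussian vector cannot increase the probability of a symmetric convex set. The comparison just made therefore yields
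\[
P\Big(\max_{\mathcal T_n}|\hat U_n|\le x\ \Big|\ \F_\tau\Big)\le P(\bar G\le x)+O(n^{-c})
\]
uniformly in $x$. This is the lower bound on $\hat q^{W\!B}$ needed for (ii). In (iii), all entries of $\mathcal E$ are negligible by Lemma~\ref{lem:cov}(c), and the proof of (i) applies.
\end{proof}

The excess $\mathcal E$ does not vanish in general. In the setting of Proposition~\ref{prop:if}, the second sum in $\hat U_n(t)$ has limiting variance $2F(1-F)$, although $U_n^0=0$.

We finally consider event-driven studies. Subject $i$ enters at calendar time $T_i^0$, and closing the study at the date $\upsilon$ replaces $C_i$ by $C_i\wedge(\upsilon-T_i^0)$. A data-dependent closing date makes the subjects dependent. It also lets censoring at one study time depend on events of other subjects at later study times, so that (A) need not hold.

\begin{theorem}\label{thm:event}
Let the subjects be i.i.d., with $(T_i^0,C_i)$ independent of $(T_i,D_i)$ given $(A_i,Z_i)$. For some fixed $\upsilon_0$, let $T_i^0\le\upsilon_0-c_0$ have a bounded density, and let (M) or (L) hold for the closing date $\upsilon_0-c_0$. Let $\hat\upsilon$ be any random closing date with values in $n^{-C}\mathbb Z$ such that $P(|\hat\upsilon-\upsilon_0|>n^{-c_0})=O(n^{-c_0})$. Then, for the corresponding rule, Theorem~\ref{thm:band}(i) and (ii) hold for the data closed at $\hat\upsilon$.
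\end{theorem}

An example is the date on which a fixed fraction of the subjects has had an observed event, rounded up to a multiple of $1/n$. By Hoeffding's inequality it qualifies, for $c_0<1/2$, if the expected fraction crosses that level at $\upsilon_0$ with slope bounded away from zero.

\begin{proof}
Later closing only enlarges the risk sets. So for each fixed $\upsilon$ with $|\upsilon-\upsilon_0|\le n^{-c_0}$, censoring is random and the rule is regular, with constants free of $\upsilon$. Apply Lemma~\ref{lem:stab} to the data closed at $\upsilon_0$ and at $\upsilon$, with the $T_i^0$ included in $\F_0$. Here $\eta=0$ and $\varsigma\le CJ$. The risk sets at $s$ differ only in subjects with $|T_i^0+s-\upsilon_0|\le n^{-c_0}$, so $J(s)\prec n^{1-c_0}$. The right-hand side of \eqref{eq:stab2} is therefore $\prec n^{-c_0/4}$.

Because the weights vanish outside the risk set, both versions of \eqref{eq:rep} can be written with the martingales of the longer follow-up. Lemma~\ref{lem:moment} gives $U_n(t)-U_n'(t)\prec n^{-c}$, and the oscillation bound in the proof of Theorem~\ref{thm:gauss} extends this to the supremum over $t$. By \eqref{eq:tildexi}, also $\tilde\xi-\tilde\xi'\prec n^{-c}$.

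These bounds, Lemma~\ref{lem:cov}(b) and admissibility hold simultaneously for the polynomially many values of $\upsilon$ in question. Except with probability $O(n^{-c})$ they therefore hold at $\hat\upsilon$. The proof of Theorem~\ref{thm:band} now applies, with $\xi_n$ taken at $\upsilon_0$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Simultaneous inference on the ATE curve is possible without consistent individual predictions. Balancing weights make the hazard increments conditionally unbiased, up to $\delta_n$, and the product integral passes this property on to the risks. Equation \eqref{eq:Xi} does the same for products of two risks. The results also give a mathematical reason to prefer the wild bootstrap among the three standard methods: for every regular rule, its leading error is on the safe side.

The results have limits. Cox models with fixed dimension fall under (M) if the covariate density and the hazards are bounded as required there, but the result for proportional dimension needs additive hazards. We make no claim of efficiency, and the exponent $c$ delivered by the proofs is small. Under general dependent censoring, Theorem~\ref{thm:finite} and Lemma~\ref{lem:cov} apply, whereas coverage is proved only for random censoring and for the designs of Theorem~\ref{thm:event}. A direct evaluation of \eqref{eq:Xi} takes $O(n^3)$ operations, and we have not examined the bands in small samples. Left truncation, general multi-state models and matching on an estimated score are natural next questions.

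\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:stab}]
The difference $y=\hat\pi-\hat\pi'$ starts at zero and solves
\[
dy=d\hat B\,y_-+(d\hat B-d\hat B')\hat\pi'_- .
\]
Split each pair $(N_\nu,N'_\nu)$ into three counting processes: joint jumps, jumps in the first sample only, and jumps in the second only. We apply Lemma~\ref{lem:moment} to these. By \eqref{eq:dB} and \eqref{eq:H}, the first term contributes at most $C\|y_-\|$. The second term has drift
\[
(\dot B-\dot B'+b-b')\hat\pi'-H'[\hat\pi']\eta .
\]
At most $2J$ blocks of $\dot B-\dot B'$ are nonzero, so its norm is at most $C\|\hat\pi'\|_\infty(\sqrt J+\sqrt n\,\delta_n+\kappa_n\|\eta\|)$.

The joint jumps of the second term are $(H_\nu-H'_\nu)\hat\pi'_-$. Their squared norms sum to at most $C\|\hat\pi'_-\|_\infty^2\|L-L'\|_F^2\le C\|\hat\pi'_-\|_\infty^2\kappa_n^2J$. The other j umps have norm at most $C\kappa_n\|\hat\pi'_-\|_\infty$ and total intensity $\varsigma$. If a configuration is inadmissible, then $J=n$ and both inequalities in (W3) hold trivially up to a constant.

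Lemma~\ref{lem:moment} thus applies with $\rho=C\kappa_n\|\hat\pi'_-\|_\infty\sqrt\omega$. Since $1\le\omega\le Cn$, the event on which $\kappa_n\|\hat\pi'_-\|_\infty$ exceeds $n^{\varepsilon/q}$ contributes negligibly. This proves \eqref{eq:stab1}.

For the vectors in \eqref{eq:W}, we have $\|h_k-h_k'\|\le\|y_-\|+C\|\hat\pi'_-\|_\infty\sqrt J$. Divide them by one plus the largest absolute entry of $h_k$, $h'_k$, $W$ and $W'$, which is $\prec1$, and apply (W3). This bounds the first term in \eqref{eq:stab2}. The second follows from the Cauchy--Schwarz inequality, because $\mu_{ki}=\mu'_{ki}$ for all but $J$ subjects and $J/n\le(J/n)^{1/4}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use the transportation method of \citet{marton1996} with a coupling built from Girsanov's theorem; see \citet{djellout2004} for this idea in the case of diffusions. The coupling has to be adapted so that Lemma~\ref{lem:stab} applies.

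Fix $s,t_1,t_2$ and a small $\varepsilon>0$. Let $4\psi$ be $n^{-\varepsilon}V(s;t_1,t_2)$ truncated to $[-1,1]$. On the space of baseline variables $(A_i,Z_i,C_i)_{i\le n}$ and counting process paths, define $dP'=\zeta\,dP$ with $\zeta=1+\psi-\E\psi\in[1/2,3/2]$. Then
\begin{equation}\label{eq:tilt}
\Var\psi=\E'\psi-\E\psi .
\end{equation}

\emph{The tilted intensities.} The filtration is generated by $\F_0$ and the counting processes. Hence every martingale is a stochastic integral with respect to the $M_\nu$, and a law is determined by its restriction to $\F_0$ and its intensities \citep{jacod1975}. Write
\[
\zeta_u=\E(\zeta\mid\F_u)=\zeta_0+\sum_\nu\int_0^u\chi_\nu\,dM_\nu .
\]
Both $\zeta_-$ and $\zeta_-+\chi_\nu$ may be taken to lie in $[1/2,3/2]$, and $\E\sum_\nu\int\chi_\nu^2\mu_\nu\,du\le\Var\zeta\le1$. By Girsanov's theorem, the intensity under $P'$ is $\mu_\nu+\eta_\nu$ with $\eta_\nu=\mu_\nu\chi_\nu/\zeta_-$. Consequently,
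\[
|\eta_\nu|\le C,\qquad\E'\int_0^\tau\|\eta\|^2\,du\le C,\qquad\E'\int_0^\tau\sum_\nu|\eta_\nu|\,du\le C\sqrt n .
\]

\emph{The coupling.} Marton's inequality states that a product measure on $n$ coordinates and a measure with relative entropy $\mathcal H$ with respect to it can be coupled so that the expected number of unequal coordinates is at most $\sqrt{n\mathcal H/2}$. Since $\zeta_0\le3/2$, we can couple the baseline variables under $P$ and $P'$ with at most $\sqrt n$ unequal subjects on average.

Then let $N_\nu$ and $N'_\nu$ jump together at rate $\mu_\nu\wedge(\mu'_\nu+\eta_\nu)$ and separately at the remaining rates. Here $\mu_\nu$ is evaluated on the first sample, and $\mu'_\nu$ and $\eta_\nu$ on the second. The total rates of each sample depend only on its own past, so the marginal laws are $P$ and $P'$.

Call a subject discordant once its baseline variables or counting processes differ between the samples. A concordant subject $i$ becomes discordant at rate $\sum_k|\eta_{ki}|$. The final number $J^*$ of discordant subjects therefore satisfies $\E J^*\le C\sqrt n$. Moreover, $\varsigma\le CJ^*+\sum_\nu|\eta_\nu|$, and $J\le J^*$ unless a configuration is inadmissible. As $P'\le\frac32P$, all $\prec$ bounds and events of overwhelming probability carry over to the second sample. Thus $\E J(s)\le C\sqrt n$ and $\int_0^\tau\E\,\omega\,du\le C\sqrt n$.

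\emph{Conclusion.} By \eqref{eq:stab1} with $q=2$, \eqref{eq:stab2} and H\"older's inequality, $\E|V-V'|\le Cn^{-1/8+\varepsilon}$. By \eqref{eq:tilt}, the same bound holds for $\Var\psi$. The truncation is negligible because $V\prec1$. For small $\varepsilon$ we obtain
\[
\Var V\le Cn^{-1/8+3\varepsilon}\le Cn^{-1/9}.
\]
The function $V(s;\cdot,\cdot)$ vanishes outside $[s,\tau]^2$. On this square it is Lipschitz with constant $C\kappa_n^2\|\hat\pi(s-)\|_\infty^2\prec1$, by \eqref{eq:W}. A net of mesh $n^{-1/36}$ has $O(n^{1/18})$ points, so the expected maximal deviation on it is $O(n^{1/36-1/18})$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rules}]
\emph{Matching.} Fix $a$ and $z\in[0,1]^d$, and allow as matches only a fixed set of at least $n-4$ subjects. We claim that the radius needed for $(a,z)$ at time $\tau$ satisfies
\begin{equation}\label{eq:radius}
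P(\text{radius}\ge\varrho)\le C\exp(-cn\varrho^d),\qquad0<\varrho\le\sqrt d .
\end{equation}
Choose a cube in $[0,1]^d$ of diameter $\varrho/2$ that contains $z$. Consider the Gram matrix of the monomials of degree at most $r$ in $(Z_i-z)/\varrho$, summed over the allowed subjects in this cube with $A_i=a$ and $Y_i(\tau)=1$. Its summands are bounded, and its mean is at least $cn\varrho^dI$ by (M). By Bernstein's inequality for each entry, it exceeds half this lower bound except with probability $C\exp(-cn\varrho^d)$. The reproducing weights of minimal norm then have squared norm at most $C/(n\varrho^d)$. This is at most $1/m$ if $n\varrho^d$ is large, and otherwise \eqref{eq:radius} is trivial.

Let $\varrho_n^d=\log^2n/n$. Call a configuration admissible if all matching radii are at most $\varrho_n$ and every ball of radius $\varrho_n$ contains at most $C\log^2n$ of the $Z_l$. Enlarging the risk set can only reduce the radii. By \eqref{eq:radius} and binomial tail bounds on a partition into cubes, $\Omega_n$ has overwhelming probability.

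Let $u_i$ be the number of nonzero entries in column $i$ of $L$, so that $u_i\le C\log^2n$. The rows have norm at most one, and
\begin{equation}\label{eq:usage}
\|L^Th\|^2\le\sum_iu_i\sum_j\ell_{ji}^2h_j^2 .
\end{equation}
This gives $\|L\|\le C\log n$ and hence (W1). The bound $|(L^Th)_i|\le u_i\|h\|_\infty$ and \eqref{eq:pi} give (W4). Since $\sum_i|\ell_{ji}|\le C\log n$, Taylor's theorem gives (W2) with $\delta_n=C\varrho_n^\gamma\log n=O(n^{-1/2-c})$.

For two admissible configurations, row $(a,l)$ is the same unless subject $l$ differs or a differing subject lies within $\varrho_n$ of $Z_l$ in one of them. At most $CJ\log^2n$ rows are affected. This bounds $\|L-L'\|_F$ and shows that, for the vectors in (W3),
\[
\|L^Th-L'^Th'\|\le C\log^2n\,\big(\|h-h'\|+\sqrt J\big).
\]
The left-hand side is also at most $2\sqrt n$. Hence (W3) holds with $\kappa_n=C\log^2n$.

The right-hand side of \eqref{eq:usage} is at most $\sum_iu_i^3+\sum_jh_j^4$. For \eqref{eq:L2}, it thus suffices by \eqref{eq:pi} to show that $\E u_i^3\le C$. Bound $u_i$ by the number of profiles $(a,l)$ whose radius at $\tau$ is at least $\|Z_l-Z_i\|$, and expand the cube. Given $Z_i,Z_{l_1},Z_{l_2},Z_{l_3}$, each term has expectation at most $C\prod_{o=1}^3\exp(-cn\|Z_{l_o}-Z_i\|^d)$, by \eqref{eq:radius} for the largest distance. Integration contributes a factor $C/n$ for each distinct $l_o\ne i$, which offsets the number of terms.

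\emph{Least squares.} Call a configuration admissible if $X^TX\succeq c_0nI$ and $\tilde X^T\tilde X\preceq c_0^{-1}nI$. Then $\|L\|\le1/c_0$, $L$ has rank at most $p$, and $LX=\tilde X$. This gives (W1), (W2) with $\delta_n=0$, \eqref{eq:L2} and $\|L\|_F^2\le Cp$.

For two configurations, the differences of the factors $\tilde X$, $(X^TX)^{-1}$ and $X^T$ have ranks at most $2J$, $2J$ and $J$. Hence $\|L-L'\|_F\le C\sqrt J$. For the vectors in (W3), write
\[
w=L^Th=Xv,\qquad v=(X^TX)^{-1}\tilde X^Th,\qquad\|v\|\le C\|h\|_\infty,
\]
and likewise with primes. Let $\mathcal I$ be the set of subjects on which the configurations agree. Subtracting $X'^Tw'=\tilde X'^Th'$ from $X^Tw=\tilde X^Th$ shows that
\[
\|X_{\mathcal I}^T(w-w')_{\mathcal I}\|\le C\sqrt n\,\big(\|h-h'\|+\sqrt J\big).
\]
Since $\|(w-w')_{\mathcal I}\|^2=(v-v')^TX_{\mathcal I}^T(w-w')_{\mathcal I}$ and the other coordinates contribute at most $4J$, (W3) follows.

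For (W4), fix $k,i,s,t$. Form a second sample in which subject $i$ is replaced by an independent copy that is never at risk. By (L), both samples stay admissible with overwhelming probability, and then $\omega\le C$. Inequality \eqref{eq:stab1}, which does not use (W4), gives $\|h-h'\|\prec1$ for the vectors in \eqref{eq:W}.

Set $v'=0$ if the second configuration is inadmissible. Then $v'$ is independent of subject $i$ and $\|v'\|\prec1$, so the moment condition in (L) gives $x_i^Tv'\prec1$. If both configurations are admissible, then $\|x_i\|\le C\sqrt n$ and
\[
X^TX(v-v')=\tilde X^Th-\tilde X'^Th'-Y_i(s)\,x_ix_i^Tv'\prec\sqrt n .
\]
On this event, therefore, $v-v'\prec n^{-1/2}$ and $W_{ki}=Y_i(s)x_i^Tv\prec1$. Its complement contributes negligibly, since $W\prec\sqrt n$ in any case.

\emph{Nondegeneracy.} Both rules satisfy $\sum_i\ell_{ji}(2A_i-1)=2a-1$. On $\Omega_n$ it follows that
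\[
\frac1n\sum_i(2A_i-1)W_{1i}(s,\tau)=\frac1n\sum_j\hat S_j(s-)\{1-Q_j(s,\tau)\}.
\]
By \eqref{eq:max}, replacing $\hat S_j$ by $S_j$ changes this by $O_\prec(n^{-1/2})$. Also $S_j(s)\{1-Q_j(s,\tau)\}\ge S_j(\tau)\ge c$. The Cauchy--Schwarz inequality gives $\E V(s;\tau,\tau)\ge c$ on the interval where $\lambda_1\ge c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
Let $t_1\le t_2$. The choice of $\Xi(0)$ ensures that
\begin{equation}\label{eq:start}
g_{t_2}(0)^T\,\Xi(0)\,g_{t_1}(0)=\sum_i\theta_i(t_1)\theta_i(t_2).
\end{equation}

(a) By the product rule, $\hat\pi\hat\pi^T$ also solves \eqref{eq:Xi}. Thus $\Pi=\hat\pi\hat\pi^T-\Xi$ solves the linear equation $d\Pi=d\hat B\,\Pi_-+\Pi_-\,d\hat B^T$. Since $\hat B-B$ is a martingale and $B$ is $\F_0$-measurable,
\[
\E\{\hat\Phi(t_2,t_1)\Pi(t_1)\mid\F_0\}=\Phi(t_2,0)\,\Pi(0)\,\Phi(t_1,0)^T .
\]
Multiply by $e^T$ and $e$, use \eqref{eq:start}, and take expectations. This gives
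\[
n^2\,\E\{\hATE(t_1)\hATE(t_2)\}-\E\{e^T\hat\Phi(t_2,t_1)\Xi(t_1)e\}
=\E\sum_{i\ne l}\theta_i(t_1)\theta_l(t_2).
\]
The right-hand side equals $n(n-1)ATE(t_1)ATE(t_2)$, and (a) follows from the definition of $\hat\xi$.

(b) By \eqref{eq:H} and \eqref{eq:pi}, $\|H[\hat\pi_-]\|\prec1$ and $\|W\|\prec\sqrt n$. Consider \eqref{eq:Xi} in the Frobenius norm. In Lemma~\ref{lem:moment}, its first two terms contribute $C\|\Xi_-\|_F$. The third has drift $H[\hat\pi_-]\diag(\mu_\nu)H[\hat\pi_-]^T$ and jumps $(H_\nu\hat\pi_-)(H_\nu\hat\pi_-)^T$, so it contributes $\rho=C\sqrt n\|H[\hat\pi_-]\|^2$. As $\|\Xi(0)\|_F=2\sqrt n$, we obtain
\[
\sup_s\|\Xi(s)\|_F\prec\sqrt n .
\]

We need the same order for $\Xi$ applied to $g_t$, although $\|g_t\|$ is itself of order $\sqrt n$. Put $v_t(s)=\Xi(s)g_t(s)$ for $s\le t$, and $v_t(s)=\hat\Phi(s,t)v_t(t)$ for $s>t$. Since $dg_t=-dB^Tg_t$,
\begin{equation}\label{eq:v}
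dv_t=d\hat B\,v_t(s-)+\ind\{s\le t\}\,\Xi_-(d\hat B-dB)^Tg_t+\sum_\nu H_\nu\hat\pi_-W_\nu(s,t)\,dN_\nu .
\end{equation}
For the second term, \eqref{eq:H} gives
\[
\sum_\nu\|\Xi H_\nu^Tg_t\|^2\le C\kappa_n^2\|\Xi\|_F^2,\qquad\|\Xi b^Tg_t\|\le C\sqrt n\,\delta_n\|\Xi\|_F .
\]
For the third term, the drift and the root sum of squares of the jumps are at most $C\|H[\hat\pi_-]\|\,\|W\|$. Also $\|v_t(0)\|\le C\sqrt n$. Lemma~\ref{lem:moment} therefore yields $\sup_s\|v_t(s)\|\prec\sqrt n$.

Now integrate $d(g_{t_2}^Tv_{t_1})$ over $[0,t_2]$. By \eqref{eq:start} and the symmetry of $\Xi$,
\begin{align*}
e^T\hat\Phi(t_2,t_1)\Xi(t_1)e={}&\sum_i\theta_i(t_1)\theta_i(t_2)+\sum_\nu\int_0^\tau W_\nu(s,t_1)W_\nu(s,t_2)\,dN_\nu\\
&+\int_0^{t_2}g_{t_2}^T(d\hat B-dB)\,v_{t_1}(s-)+\int_0^{t_1}g_{t_1}^T(d\hat B-dB)\,v_{t_2}(s-).
\end{align*}
The last two integrals are $\prec\sqrt n$ by \eqref{eq:int}. In addition, $\hATE-\bar\theta\prec n^{-1/2}$ by \eqref{eq:max}, and $\tilde\xi\prec1$ by Lemma~\ref{lem:moment}. This proves the claim about $\hat\xi$.

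For the wild bootstrap, write $\hat W=W+(\hat W-W)$ and $\hat\theta_i=\theta_i+(\hat\theta_i-\theta_i)$. Expanding $\hat\xi^{W\!B}$ gives $\tilde\xi$, a positive semidefinite part $\mathcal E$ that is quadratic in the errors, and cross terms. For arbitrary $t_1$ and $t_2$, the cross terms are $1/n$ times
\[
\sum_i\{\theta_i(t_1)-\bar\theta(t_1)\}\{\hat\theta_i(t_2)-\theta_i(t_2)\}
\quad\text{and}\quad
\sum_\nu\int_0^\tau W_\nu(s,t_1)(\hat W_\nu-W_\nu)(s,t_2)\,dN_\nu .
\]
The first expression is $\prec\sqrt n$ by \eqref{eq:max}. For the second, let $y$ start at zero and solve \eqref{eq:v} with $t=t_1$ and the middle term omitted. As before, $y\prec\sqrt n$. Variation of constants gives $e^Ty(t_2)=\sum_\nu\int W_\nu(s,t_1)\hat W_\nu(s,t_2)\,dN_\nu$. Integrating $d(g_{t_2}^Ty)$ then shows that the second expression equals $\int_0^{t_2}g_{t_2}^T(d\hat B-dB)y_-$, which is $\prec\sqrt n$ by \eqref{eq:int}.

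(c) We have
\[
n\,\mathcal E(t,t)\le2\|\hat\pi(t)-\pi(t)\|^2+\sum_\nu\int_0^\tau(\hat W_\nu-W_\nu)^2(s,t)\,dN_\nu .
\]
Apply Lemma~\ref{lem:moment} to $d(\hat\pi-\pi)=d\hat B\,(\hat\pi-\pi)_-+(d\hat B-dB)\pi$. Since $\|H[\pi]\|_F\le C\|L\|_F$, the supremum of the first term has expectation $O(n^{1-c_0})$. For the second, apply \eqref{eq:max} with $q=2$ at each observed event time $\sigma$, with $y_0=\Delta\hat\pi(\sigma)$. Its supremum has expectation at most
\[
C\kappa_n^2\,\E\sum_{s\le\tau}\|\Delta\hat\pi(s)\|^2\le C\kappa_n^2\int_0^\tau\E\big(\|\hat\pi(s)\|_\infty^2\|L(s)\|_F^2\big)\,ds=O(n^{1-c_0/2}).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aalen(1989)]{aalen1989}
Aalen, O.~O. (1989). A linear regression model for the analysis of life times. \emph{Statistics in Medicine} 8, 907--925.

\bibitem[Aalen et~al.(2001)]{aalen2001}
Aalen, O.~O., Borgan, {\O}. and Fekj{\ae}r, H. (2001). Covariate adjustment of event histories estimated from Markov chains: the additive approach. \emph{Biometrics} 57, 993--1001.

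\bibitem[Abadie and Imbens(2006)]{abadie2006}
Abadie, A. and Imbens, G.~W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.

\bibitem[Abadie and Imbens(2008)]{abadie2008}
Abadie, A. and Imbens, G.~W. (2008). On the failure of the bootstrap for matching estimators. \emph{Econometrica} 76, 1537--1557.

\bibitem[Abadie and Imbens(2012)]{abadie2012}
Abadie, A. and Imbens, G.~W. (2012). A martingale representation for matching estimators. \emph{Journal of the American Statistical Association} 107, 833--843.

\bibitem[Andersen et~al.(1993)]{andersen1993}
Andersen, P.~K., Borgan, {\O}., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

\bibitem[Anderson(1955)]{anderson1955}
Anderson, T.~W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proceedings of the American Mathematical Society} 6, 170--176.

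\bibitem[Beran(1981)]{beran1981}
Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.

\bibitem[Cattaneo et~al.(2018)]{cattaneo2018}
Cattaneo, M.~D., Jansson, M. and Newey, W.~K. (2018). Inference in linear regression models with many covariates and heteroscedasticity. \emph{Journal of the American Statistical Association} 113, 1350--1361.

\bibitem[Chernozhukov et~al.(2013)]{cck2013}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Annals of Statistics} 41, 2786--2819.

\bibitem[Chernozhukov et~al.(2017)]{cck2017}
Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Detailed proof of Nazarov's inequality. arXiv:1711.10696.

\bibitem[Dietrich et~al.(2023)]{dietrich2023}
Dietrich, M.~T., Dobler, D. and de~Gunst, M.~C.~M. (2023). Wild bootstrap for counting process-based statistics. arXiv:2310.17308.

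\bibitem[Djellout et~al.(2004)]{djellout2004}
Djellout, H., Guillin, A. and Wu, L. (2004). Transportation cost-information inequalities and applications to random dynamical systems and diffusions. \emph{Annals of Probability} 32, 2702--2732.

\bibitem[Efron and Stein(1981)]{efron1981}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Annals of Statistics} 9, 586--596.

\bibitem[El~Karoui and Purdom(2018)]{elkaroui2018}
El~Karoui, N. and Purdom, E. (2018). Can we trust the bootstrap in high-dimensions? The case of linear models. \emph{Journal of Machine Learning Research} 19(5), 1--66.

\bibitem[Holzmann and Meister(2024)]{holzmann2024}
Holzmann, H. and Meister, A. (2024). Multivariate root-$n$-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv preprint.

\bibitem[Hou et~al.(2023)]{hou2023}
Hou, J., Bradic, J. and Xu, R. (2023). Treatment effect estimation under additive hazards models with high-dimensional confounding. \emph{Journal of the American Statistical Association} 118, 327--342.

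\bibitem[Hsu et~al.(2006)]{hsu2006}
Hsu, C.-H., Taylor, J.~M.~G., Murray, S. and Commenges, D. (2006). Survival analysis using auxiliary variables via non-parametric multiple imputation. \emph{Statistics in Medicine} 25, 3503--3517.

\bibitem[Jacod(1975)]{jacod1975}
Jacod, J. (1975). Multivariate point processes: predictable projection, Radon--Nikodym derivatives, representation of martingales. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 31, 235--253.

\bibitem[Lin et~al.(1993)]{lin1993}
Lin, D.~Y., Wei, L.~J. and Ying, Z. (1993). Checking the Cox model with cumulative sums of martingale-based residuals. \emph{Biometrika} 80, 557--572.

\bibitem[Malani(1995)]{malani1995}
Malani, H.~M. (1995). A modification of the redistribution to the right algorithm using disease markers. \emph{Biometrika} 82, 515--526.

\bibitem[Marinelli and R\"ockner(2014)]{marinelli2014}
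Marinelli, C. and R\"ockner, M. (2014). On maximal inequalities for purely discontinuous martingales in infinite dimensions. \emph{S\'eminaire de Probabilit\'es XLVI}, 293--315.

\bibitem[Marton(1996)]{marton1996}
Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Annals of Probability} 24, 857--866.

\bibitem[Otsu and Rai(2017)]{otsu2017}
Otsu, T. and Rai, Y. (2017). Bootstrap inference of matching estimators for average treatment effects. \emph{Journal of the American Statistical Association} 112, 1720--1732.

\bibitem[Ozenne et~al.(2020)]{ozenne2020}
Ozenne, B.~M.~H., Scheike, T.~H., St{\ae}rk, L. and Gerds, T.~A. (2020). On the estimation of average treatment effects with right-censored time to event outcome and competing risks. \emph{Biometrical Journal} 62, 751--763.

\bibitem[Pham et~al.(2023)]{pham2023}
Pham, K., Hirshberg, D.~A., Huynh-Pham, P.-M., Santacatterina, M., Lim, S.-N. and Zabih, R. (2023). Stable estimation of survival causal effects. arXiv preprint.

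\bibitem[Robins et~al.(2009)]{robins2009}
Robins, J., Tchetgen~Tchetgen, E., Li, L. and van~der~Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3, 1305--1321.

\bibitem[R\"uhl et~al.(2023)]{ruehl2023b}
R\"uhl, J., Beyersmann, J. and Friedrich, S. (2023). General independent censoring in event-driven trials with staggered entry. \emph{Biometrics} 79, 1737--1748.

\bibitem[R\"uhl and Friedrich(2023)]{ruehl2023}
R\"uhl, J. and Friedrich, S. (2023). Asymptotic properties of resampling-based processes for the average treatment effect in observational studies with competing risks. arXiv preprint.

\bibitem[Ryalen et~al.(2018)]{ryalen2018}
Ryalen, P.~C., Stensrud, M.~J. and R{\o}ysland, K. (2018). Transforming cumulative hazard estimates. \emph{Biometrika} 105, 905--916.

\bibitem[Schemet and Friedrich-Welz(2026)]{schemet2026}
Schemet, L. and Friedrich-Welz, S. (2026). Wild bootstrap and Efron's bootstrap for debiased Cox regression. arXiv:2608.24230.

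\bibitem[Vershynin(2012)]{vershynin2012}
Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, 210--268. Cambridge University Press.

\bibitem[Westling et~al.(2021)]{westling2021}
Westling, T., Luedtke, A., Gilbert, P. and Carone, M. (2021). Inference for treatment-specific survival curves using machine learning. arXiv:2106.06602.

\bibitem[Ying(2023)]{ying2023}
Ying, A. (2023). Asymptotic theory for doubly robust estimators with continuous-time nuisance parameters. arXiv:2302.06739.

\end{thebibliography}

\end{document}
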